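# A Three-point Step Size Gradient Method with the Optimal Asymptotic Convergence Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

A step size formula is constructed from the last three iterates and their gradients. The formula is the same at every iteration and in every dimension, and it needs no spectral information. On strongly convex quadratics in a Hilbert space, with Hessian spectrum in a compact set $E$, the resulting gradient method converges from every starting point with an asymptotic factor no larger than the worst-case factor of the conjugate gradient method for $E$. No choice of step sizes improves on this in the worst case. In particular, the method is R-superlinear in every finite dimension. The same rates hold locally at a nondegenerate minimizer with Hölder continuous Hessian. With a relaxed Armijo restart, they hold globally for pseudo-convex functions on $R^n$ having such a minimizer.

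Among rotation and scale invariant formulas built from differences of points and of gradients, three is the least number of points that gives R-superlinear convergence on all strictly convex quadratics from all starting points, for each $n\ge2$. It is also shown that averaging Barzilai–Borwein quotients over a bounded window misses the optimal factor on an infinite-dimensional quadratic, for an open dense set of starting points.

**Key words:** Unconstrained optimization, BB method, Three-point step size, Asymptotic convergence factor, Superlinear convergence

## 1. Introduction

We study the problem

$$\min_{x\in H}f(x),\tag{1.1}$$

where $H$ is $R^n$ or a real Hilbert space and $f$ is continuously differentiable, with gradient $g$. A gradient method has the form

$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=g(x_k).\tag{1.2}$$

Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. We call a run R-superlinear if it reaches a zero gradient or if $\|g_k\|^{1/k}\to0$.

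Barzilai and Borwein [2] introduced the two-point (BB) step sizes

$$\alpha_k^{BB_1}=\frac{\|s_{k-1}\|^2}{\langle s_{k-1},y_{k-1}\rangle},\qquad\alpha_k^{BB_2}=\frac{\langle s_{k-1},y_{k-1}\rangle}{\|y_{k-1}\|^2},\tag{1.3}$$

and found R-superlinear convergence on two-dimensional quadratics. For strictly convex quadratics on $R^n$, Raydan [3] proved convergence, and Dai and Liao [4] proved an R-linear rate. Dai and Fletcher [5] predicted that methods of this kind lose superlinear convergence above a critical dimension.

Li, Jiang and Hong [6] recently showed that BB fails to be superlinear on an open set of problems for every $n\ge4$. Yang and Yuan [7] determined its worst-case asymptotic rate. Gu [8, 9] obtained superlinear convergence results for cyclic methods on quadratics, while Li and Wang [10] showed that cyclic steepest descent has exceptional starting points for every cycle length and every $n\ge2$.

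Sun, Zhao and Wang [1] argued that two points carry too little information to give a gradient method the speed of a quasi-Newton method. They proposed least-squares step sizes based on three points, and suggested using more. Their superlinear convergence theorem is an equivalence of Dennis–Moré type, and it does not show that their formulas satisfy the condition. This leaves open the question behind their paper: what can a third point achieve that two cannot?

To state the answer, let $E\subset[\mu,L]$ be nonempty and compact, with $0<\mu<L$, and define

$$q_E=\inf\Big\{\big(\max_E|P|\big)^{1/\deg P}:\ P\text{ a real polynomial},\ \deg P\ge1,\ P(0)=1\Big\}.\tag{1.4}$$

This is the worst-case asymptotic factor of the conjugate gradient method on $E$. We use three classical facts [15, 16]. First, $q_{[\mu,L]}=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, where $\kappa=L/\mu$. Second, adding finitely many points to $E$ does not change $q_E$. Third, $q_E=0$ exactly when $E$ has logarithmic capacity zero, as it does when $E$ is countable.

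Our results are the following.

1. One explicit three-point formula gives $\|g_k\|\le Cq^k\|g_0\|$ for every $q\in(q_E,1)$, on every quadratic with spectrum in $E$, with $C$ independent of the dimension and the starting point. The factor $q_E$ is optimal, so further points cannot improve it. The bound also holds near a nondegenerate minimizer with Hölder continuous Hessian (Theorem 1).
2. Under the same assumptions, the method is R-superlinear when the spectrum has capacity zero. In $R^n$ it satisfies $\|g_k\|\le C(k!)^{-c}\|g_0\|$ for every $0<c<1/(4n)$ (Theorem 2). A restart makes these rates global for pseudo-convex functions on $R^n$ with such a minimizer (Theorem 3).
3. For $n\ge2$, no rotation and scale invariant function of $(s_{k-1},y_{k-1})$ is R-superlinear on all quadratics from all starting points. Hence three points are necessary and sufficient among such difference formulas (Theorem 4).
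4. Continuous invariant multi-point formulas that reduce to the secant step in one dimension can be as slow as steepest descent, after suitable equal initial steps (Theorem 5). Averages of BB quotients over a bounded window miss the optimal factor on an infinite-dimensional quadratic, from an open dense set of starts (Theorem 6). Both classes contain the formulas of [1], taken without line search or safeguards.

Optimal factors were previously obtained for quadratics by distributing the reciprocal step sizes over a given or estimated spectral set. Examples are the Leja points of Reichel and Calvetti [12, 13] and the arcsine sequences of Pronzato and Zhigljavsky [11]. Our method stores no such set. It borrows two older ideas. One is to hold a step size until the iteration reveals an eigenvector, as in the adaptive cyclic BB method of Dai, Hager, Schittkowski and Zhang [14]. The other is to extrapolate from the observed contraction ratio, as in Lyusternik's acceleration [20].

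Section 2 constructs the formula, and Section 3 gives the algorithm and its properties. Sections 4, 5 and 6 treat linear, superlinear and global convergence. Section 7 contains the lower bounds.

## 2. Construction of the step size formula

This section is motivation only. Let $f$ be quadratic with Hessian $A$, and hold the step size at $1/\theta$. Then (1.2) is the power method for $I-A/\theta$. The ratios

$$\rho_k=\|g_k\|/\|g_{k-1}\|$$

are nondecreasing and bounded. Once they have almost stopped increasing, the gradient is concentrated near the two spectral values $\theta(1\pm\rho_k)$. The sign of $\langle g_k,g_{k-1}\rangle$ indicates which of the two has more weight. We move to that value, whereas a BB step would move to an average of the two.

The tolerance in "almost stopped" must tend to zero, although the formula may not depend on $k$. Three points make this possible, because they reveal the ratio of two successive step sizes. We set

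$$\alpha_k=\frac{\alpha_{k-1}}{1+(j_k+\delta_k)\rho_k},\qquad j_k\in\{-1,0,1\},\quad0<\delta_k\le1.\tag{2.1}$$

The integer $j_k$ says whether to hold or switch. The small term $\delta_k$ sets the tolerance. Both can be recovered from (2.1) at the next iteration.

## 3. Algorithm and Properties

**Algorithm T.** The algorithm stops whenever a gradient is zero.

**Step 1** Choose $x_0\in H$ and $\alpha_0>0$. Take two steps (1.2) with $\alpha_1=\alpha_0$, and set $k=2$.

**Step 2** From the last three points and gradients compute $\rho_{k-1}$, $\rho_k$ and $\alpha_i=\|s_i\|/\|g_i\|$ for $i=k-2,k-1$. Write

$$\frac{\alpha_{k-2}/\alpha_{k-1}-1}{\rho_{k-1}}=j_{k-1}+\delta_{k-1},\qquad j_{k-1}\text{ an integer},\quad0<\delta_{k-1}\le1,$$

and put $\delta_k=\delta_{k-1}/(1+\sqrt{\delta_{k-1}})^2$.

**Step 3** If $j_{k-1}=0$ and

$$\rho_k-\frac{\|s_{k-1}\|}{\|s_{k-2}\|}\le\delta_k^{1/4},\tag{3.1}$$

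call $k$ a *switch*. At a switch, put $j_k=-1$ if $\langle g_k,g_{k-1}\rangle\ge0$ and $\rho_k\le1$, and put $j_k=1$ otherwise. If $k$ is not a switch, put $j_k=0$.

**Step 4** Compute $\alpha_k$ by (2.1) and $x_{k+1}$ by (1.2). Increase $k$ by one and return to Step 2.

**Remark 3.1.** Step 2 first gives $j_1=-1$ and $\delta_1=1$. Afterwards it recovers the values used in the preceding iteration, so $\delta_k=k^{-2}$. The denominator in (2.1) is at least $\delta_k$, so all step sizes are positive. An iteration costs one gradient evaluation and a fixed number of vector operations.

To treat quadratic and nonquadratic functions together, fix a bounded self-adjoint operator $A$ with spectrum in $E\subset[\mu,L]$. Put

$$e_k=\frac{y_{k-1}-As_{k-1}}{\|s_{k-1}\|}.$$

**Assumption 3.1.** For some $J\ge0$ and $\Gamma\ge1$, the gradients $g_0,\dots,g_J$ are nonzero and $\|e_k\|\le\Gamma\exp(-k^{2/3})$ for $1\le k\le J$.

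For the rest of this section, Assumption 3.1 holds and all indices are at most $J$. All constants, including those in $O(\cdot)$, depend only on $\mu,L,\alpha_0,\Gamma$. In particular they do not depend on $J$.

Write $\theta_k=1/\alpha_k$, $h_k=g_k/\|g_k\|$ and $R_k=\theta_{k-1}\rho_k$. Then

$$R_kh_k=(\theta_{k-1}I-A)h_{k-1}+e_k,\qquad\theta_k=\theta_{k-1}+(j_k+k^{-2})R_k,\tag{3.2}$$

and test (3.1) becomes

$$R_k-R_{k-1}\le\theta_{k-1}k^{-1/2}.\tag{3.3}$$

Let $\Pi(a,r)$ be the spectral projection of $A$ for the interval $[a-r,a+r]$.

**Lemma 1** The numbers $\theta_k$ and $R_k$ are bounded above by a constant.

**Proof.** Let $L'=L+\Gamma$. By (3.2), $R_k\le\theta_{k-1}+L'$. Hence $(\theta_k+L')/(\theta_{k-1}+L')$ is always at most $3$, and it is at most $1+k^{-2}$ when $j_k\le0$.

Choose $k_0$ so that $\|e_k\|\le\mu$ for $k\ge k_0$. If $k\ge k_0$ and $\theta_{k-1}\ge2L$, then (3.2) gives

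$$R_k\langle h_k,h_{k-1}\rangle\ge\theta_{k-1}-L-\mu\ge0,\qquad R_k\le(\theta_{k-1}-\mu)+\mu=\theta_{k-1}.$$

In that case $j_k\ne1$. So for $k\ge k_0$, the choice $j_k=1$ implies $\theta_k+L'\le3(2L+L')$. Since $\prod(1+k^{-2})$ converges, the result follows. ∎

**Lemma 2** There are constants $C_1,k_1$ such that every switch $k\ge k_1$ satisfies

$$\theta_k\ge\mu/2,\qquad\|\Pi(\theta_k,C_1k^{-1/4})h_{k-1}\|\ge1/8.$$

**Proof.** Let $B=\theta_{k-1}I-A$. Since $j_{k-1}=0$, we have $\theta_{k-1}-\theta_{k-2}=O(k^{-2})$. Thus

$$Bh_{k-1}=R_kh_k+O(k^{-2}),\qquad Bh_{k-2}=R_{k-1}h_{k-1}+O(k^{-2}).\tag{3.4}$$

The symmetry of $B$ gives $R_k\langle h_k,h_{k-2}\rangle=R_{k-1}+O(k^{-2})$, that is,

$$R_k\|h_k-h_{k-2}\|^2=2(R_k-R_{k-1})+O(k^{-2}).$$

The left side is nonnegative. By (3.3) and Lemma 1,

$$|R_k-R_{k-1}|=O(k^{-1/2}),\qquad R_k\|h_k-h_{k-2}\|=O(k^{-1/4}).\tag{3.5}$$

Put $\varsigma=1$ if $\langle h_k,h_{k-1}\rangle\ge0$ and $\varsigma=-1$ otherwise. Let $\lambda=\theta_{k-1}-\varsigma R_k$. We claim that some vector $z$ satisfies

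$$\|z\|\le2,\qquad\langle z,h_{k-1}\rangle\ge\tfrac12,\qquad\|(\lambda I-A)z\|\le Ck^{-1/4}.\tag{3.6}$$

If $\|h_k-h_{k-2}\|>1/2$, then $R_k=O(k^{-1/4})$ by (3.5), and $z=h_{k-1}$ works by (3.4). Otherwise take $z=h_{k-1}+\varsigma h_{k-2}$. Then

$$\langle z,h_{k-1}\rangle\ge1+|\langle h_k,h_{k-1}\rangle|-\tfrac12\ge\tfrac12,$$

$$(\lambda I-A)z=R_k(h_k-h_{k-2})+\varsigma(R_{k-1}-R_k)h_{k-1}+O(k^{-2}).$$

So (3.6) follows from (3.5).

Let $\Pi=\Pi(\lambda,4Ck^{-1/4})$. By (3.6), $\|(I-\Pi)z\|\le1/4$. Therefore $\frac12\le2\|\Pi h_{k-1}\|+\frac14$, which gives $\|\Pi h_{k-1}\|\ge1/8$.

In particular $\lambda$ lies within $4Ck^{-1/4}$ of $E$, so $\lambda\ge\mu/2$ for large $k$. When $\varsigma=1$, this forces $\rho_k<1$. Hence $j_k=-\varsigma$ in both cases, and $\theta_k=\lambda+k^{-2}R_k$. Both assertions follow. ∎

**Lemma 3** There are constants $C_0\ge1$ and $k_*$ with the following properties.

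(i) $\alpha_k\le C_0$ and $\rho_k\le C_0$ for all $k$.

(ii) For every $k\ge k_*$ there is an index $k^-$ such that

$$0<k-k^-\le C_0\sqrt k,\qquad\|\Pi(\theta_k,C_0k^{-1/4})g_{k^-}\|\ge\tfrac18\|g_{k^-}\|.\tag{3.7}$$

**Proof.** For $k<k_1$ we have $\theta_k\ge k^{-2}\theta_{k-1}$. Every later switch gives $\theta_k\ge\mu/2$, and every other later step increases $\theta_k$. So $\theta_k\ge c$ for a constant $c>0$. With Lemma 1 this proves (i).

Let $b\le k$ be the last index with $j_b\ne0$. It exists because $j_1=-1$. For $b+2\le i\le k$, test (3.3) fails, so $R_i-R_{i-1}>ck^{-1/2}$. Since the $R_i$ are positive and bounded, $k-b=O(\sqrt k)$.

For large $k$, the index $b$ is therefore a switch with $b\ge\max\{k/2,k_1\}$. Moreover $\theta_k-\theta_b=O(\sum_{i>b}i^{-2})=O(1/k)$. Lemma 2 at $b$ now gives (3.7) with $k^-=b-1$. ∎

## 4. Linear convergence with the optimal factor

By Lemma 3, each $\theta_k$ is close to a part of the spectrum that recently carried a fixed share of the gradient. We show that this property forces the optimal rate. For $0<\varepsilon\le\mu/10$ and $a,b\in E$, put

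$$\Psi_\varepsilon(a,b)=\log\frac{|a-b|+5\varepsilon}{b-5\varepsilon}.$$

**Lemma 4** For every $q>q_E$ there is an $\varepsilon\in(0,\mu/10]$ such that every probability measure $\nu$ on $E$ has a point $a$ in its support with

$$\int\Psi_\varepsilon(a,b)\,d\nu(b)\le\log q.$$

**Proof.** Suppose not. Then there are $\varepsilon_i\downarrow0$ and probability measures $\nu_i$ with $\int\Psi_{\varepsilon_i}(a,b)\,d\nu_i(b)>\log q$ for all $a\in\operatorname{supp}\nu_i$. Pass to a subsequence converging weakly to $\nu$, and let $S=\operatorname{supp}\nu$.

Every $a\in S$ is a limit of points $a_i\in\operatorname{supp}\nu_i$. The kernel is increasing in $\varepsilon$ and, for fixed $\varepsilon$, uniformly continuous on $E\times E$. Hence $\int\Psi_\varepsilon(a,b)\,d\nu(b)\ge\log q$ for every $\varepsilon$. By monotone convergence,

$$U(z):=\int\log|1-z/b|\,d\nu(b)\ge\log q\qquad(z\in S).$$

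We use the minimum principle [16, Theorem 3.1.4]: for a finite measure $\nu$ with compact support, a lower bound for $\int\log|z-b|\,d\nu(b)$ on the support holds on all of $\mathbb C$. Thus $U\ge\log q$ everywhere.

Let $P$ have degree $d\ge1$ and $P(0)=1$. The function $v=d^{-1}\log|P|-U$ is subharmonic off $S$ and extends harmonically to infinity. Its upper limits at points of $S$ are at most $d^{-1}\log\max_E|P|-\log q$. Since $v(0)=0$, the maximum principle gives $\max_E|P|\ge q^d$. Hence $q_E\ge q$, a contradiction. ∎

**Lemma 5** Suppose that Assumption 3.1 holds. Choose $\varepsilon\in(0,\mu/10]$, a set $Z\subset E$ of $p$ points, and numbers $D\ge1$ and $\gamma$ such that:

(a) every point of $E$ is within $\varepsilon$ of $Z$;

(b) $|\Psi_\varepsilon|\le D$ on $E\times E$, and $\log C_0\le D$;

(c) every probability measure $\nu$ on $Z$ has a point $a$ in its support with $\int\Psi_\varepsilon(a,b)\,d\nu(b)\le\gamma$.

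Let $\Lambda\ge2$ be an integer and let $2k_*\le l\le J$. Put $T=\lceil C_0\sqrt l\,\rceil$ and $\bar N=\Lambda^pT$. If

$$\bar N\le l/2,\qquad C_0(l/2)^{-1/4}\le\varepsilon,\qquad C_0\Gamma\bar N\exp\big(2D\bar N-(l/2)^{2/3}\big)\le1,\tag{4.1}$$

then there is an integer $1\le N\le\bar N$ with

$$\|g_l\|\le e^{N(\gamma+7D/\Lambda)}\|g_{l-N}\|.\tag{4.2}$$

**Proof.** Let $l/2\le i<l$. By (3.7) and (4.1), $\theta_i$ is within $\varepsilon$ of $E$. Choose a label $a_i\in Z$ with $|\theta_i-a_i|\le2\varepsilon$, and write $\Pi_a=\Pi(a,3\varepsilon)$. Then (3.7) gives

$$\|g_{i^-}\|\le8\|\Pi_{a_i}g_{i^-}\|.\tag{4.3}$$

Also $g_{i+1}=(I-\alpha_iA)g_i+\alpha_i\|g_i\|e_{i+1}$. Hence, for every $a\in Z$,

$$\|\Pi_ag_{i+1}\|\le e^{\Psi_\varepsilon(a,a_i)}\|\Pi_ag_i\|+\xi\|g_i\|,\qquad\xi=C_0\Gamma e^{-(l/2)^{2/3}}.\tag{4.4}$$

Consider the sets

$$S_r=\{a_i:\ l-\Lambda^rT\le i<l\},\qquad r=0,\dots,p.$$

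These are $p+1$ nested nonempty subsets of $Z$, so $S_r=S_{r-1}$ for some $r\ge1$. Put $N=\Lambda^rT$. Apply (c) to the empirical distribution of $a_{l-N},\dots,a_{l-1}$. This gives $a\in S_r$ with

$$\sum_{i=l-N}^{l-1}\Psi_\varepsilon(a,a_i)\le N\gamma.\tag{4.5}$$

Since $a\in S_{r-1}$, we have $a=a_{i_0}$ for some $i_0\in[l-N/\Lambda,l)$. Put $t=i_0^-$. Then

$$0<l-t\le N/\Lambda+T\le2N/\Lambda\le N.$$

Let $\Sigma=\sum_{i=l-N}^{t-1}\Psi_\varepsilon(a,a_i)$. Iterate (4.4) from $l-N$ to $t$, using $\rho_i\le e^D$. We obtain

$$\|\Pi_ag_t\|\le\big(e^\Sigma+N\xi e^{DN}\big)\|g_{l-N}\|\le2e^\Sigma\|g_{l-N}\|.$$

The last inequality follows from $\Sigma\ge-DN$ and (4.1). By (4.5), $\Sigma\le N\gamma+D(l-t)$. Together with (4.3), this yields

$$\|g_l\|\le e^{D(l-t)}\|g_t\|\le16\,e^{N\gamma+4DN/\Lambda}\|g_{l-N}\|.$$

Since $\log16<3\le3DN/\Lambda$, (4.2) follows. ∎

**Lemma 6** Suppose that Assumption 3.1 holds and $q_E<q<1$. Then $\|g_k\|\le Cq^k\|g_0\|$ for $k\le J$, where $C$ depends only on $E,\mu,L,q,\alpha_0,\Gamma$.

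**Proof.** Choose $q'\in(q_E,q)$, and take $\varepsilon$ from Lemma 4 for $q'$. Choose $Z$ and $D$ satisfying (a) and (b), and put $\gamma=\log q'$. Take $\Lambda\ge2$ with $7D/\Lambda\le\log(q/q')$.

Since $\bar N=O(\sqrt l)$, conditions (4.1) hold for all $l\ge l_0$, where $l_0\ge2k_*$ is independent of $J$. For each $l\in[l_0,J]$, Lemma 5 gives $\|g_l\|\le q^N\|g_{l-N}\|$ for some $N\ge1$. Strong induction proves the claim with $C=(C_0/q)^{l_0}$. ∎

**Assumption 4.1.** We have $g(x^*)=0$. There are a self-adjoint $A$ with spectrum in $E$ and constants $M,r>0$, $\tau\in(0,1]$ such that

$$\|g(x)-g(x')-A(x-x')\|\le M\max\{\|x-x^*\|,\|x'-x^*\|\}^\tau\|x-x'\|$$

whenever $x,x'$ are within distance $r$ of $x^*$.

This holds if $f$ is $C^2$ near the minimizer $x^*$, with Hölder continuous Hessian, and $\nabla^2f(x^*)$ has spectrum in $E$.

**Theorem 1** Let $q_E<q<1$.

(i) If $f$ is quadratic and its Hessian has spectrum in $E$, then from every $x_0$ Algorithm T satisfies

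$$\|g_k\|\le Cq^k\|g_0\|\quad\text{for all }k.\tag{4.6}$$

The constant $C$ depends only on $E,\mu,L,q,\alpha_0$.

(ii) Under Assumption 4.1, (4.6) holds whenever $\|x_0-x^*\|\le r_0$, and $\|x_k-x^*\|\le2\|g_k\|/\mu$. The radius $r_0>0$ depends only on $\mu,L,M,\tau,r,\alpha_0$.

(iii) There are a quadratic on $\ell^2$ with spectrum in $E$ and a starting point for which every choice of step sizes gives $\|g_k\|\ge q_E^k/k$ for all $k\ge1$.

**Proof.** (i) Here $e_k=0$, so Lemma 6 applies with $\Gamma=1$.

(ii) Decrease $r$ so that $Mr^\tau\le\mu/2$. On the ball of radius $r$ about $x^*$ we then have

$$\tfrac12\mu\|x-x^*\|\le\|g(x)\|\le2L\|x-x^*\|.$$

We show by induction on $J$, until termination, that $x_0,\dots,x_J$ lie in this ball and that Assumption 3.1 holds with $\Gamma=1$. The case $J=0$ is immediate.

For the inductive step, apply Lemma 6 to the set $[\mu,L]$ with $q_0=(L-\mu)/(L+\mu)$. Since $\alpha_J\le C_0$, we get

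$$\max\{\|x_J-x^*\|,\|x_{J+1}-x^*\|\}\le C'q_0^Jr_0,$$

with $C'$ independent of $J$. Choose $r_0\le r$ so small that $C'r_0\le r$ and

$$M(C'q_0^Jr_0)^\tau\le\exp(-(J+1)^{2/3})\quad\text{for all }J\ge0.$$

This closes the induction. Lemma 6 for $E$ and $q$ now gives (4.6).

(iii) This is the standard duality argument of Greenbaum [17]. We may assume $q_E>0$. Let $P_k$ minimize $\max_E|P|$ among polynomials of degree at most $k$ with $P(0)=1$. The minimum is at least $q_E^k$.

The optimality condition supplies finitely many points $\lambda_i\in E$ at which $|P_k|$ is maximal, and weights $w_i\ge0$ of sum one, such that $\sum w_iP_k(\lambda_i)Q(\lambda_i)=0$ whenever $\deg Q\le k$ and $Q(0)=0$. Hence every admissible $P$ satisfies

$$\sum w_iP(\lambda_i)^2\ge\sum w_iP_k(\lambda_i)^2\ge q_E^{2k}.$$

Let $A$ be the direct sum over $k$ of the matrices $\operatorname{diag}(\lambda_i)$. Let the $k$-th block of $g_0$ be $(\sqrt{w_i}/k)_i$. Every gradient method has $g_k=P(A)g_0$ for an admissible $P$, which proves the claim. ∎

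## 5. Superlinear convergence

**Theorem 2** Let $f$ and $x_0$ be as in Theorem 1(i) or 1(ii).

(i) If the spectrum of $A$ has capacity zero, then Algorithm T is R-superlinear. This includes the cases where $H=R^n$ or $A-\lambda I$ is compact for some $\lambda$.

(ii) If the spectrum has at most $p$ points, then for every $0<c<1/(4p)$,

$$\|g_k\|\le C(k!)^{-c}\|g_0\|.\tag{5.1}$$

The constant depends only on $\mu,L,p,c,\alpha_0$, and not on the gaps between eigenvalues.

**Proof.** Take $E$ to be the spectrum. Part (i) is Theorem 1 with $q_E=0$.

For (ii), we may assume that $E$ has exactly $p$ points. Assumption 3.1 holds by the proof of Theorem 1. For large $l$, apply Lemma 5 with

$$Z=E,\qquad\varepsilon=C_0(l/2)^{-1/4},\qquad D=\tfrac14\log l+O(1).$$

Every probability measure on $Z$ has an atom $a$ of weight at least $1/p$. The kernel is bounded above, and $\Psi_\varepsilon(a,a)=-\frac14\log l+O(1)$. So (c) holds with

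$$\gamma=-\frac{\log l}{4p}+O(1).$$

Fix $\Lambda$ with $\frac1{4p}-\frac7{4\Lambda}>c$. Then $D\bar N=O(\sqrt l\log l)$, so (4.1) holds for all large $l$. For such $l$, (4.2) gives $\|g_l\|\le l^{-cN}\|g_{l-N}\|$. Since $l^N(l-N)!\ge l!$, strong induction gives (5.1). ∎

## 6. Global convergence for pseudo-convex functions

Algorithm T is nonmonotone. We globalize it by restarting from Armijo iterates. Fix $\omega\in(0,1)$, $\sigma\in(0,1/2)$ and $\alpha_0>0$.

**Algorithm GT.**

**Step 1** Choose $z_0\in R^n$ and set $i=0$.

**Step 2** Run Algorithm T from $x_0=z_i$. Stop if it finds a zero gradient. Abandon the run at the first $k\ge1$ with

$$\|s_{k-1}\|+\|g_k\|>\exp(-k^{3/4}).\tag{6.1}$$

**Step 3** If the run was abandoned, put $z_{i+1}=z_i-t_ig(z_i)$, where $t_i$ is the largest of $1,\omega,\omega^2,\dots$ satisfying

$$f(z_i-tg(z_i))\le f(z_i)-\sigma t\|g(z_i)\|^2.$$

Increase $i$ by one and return to Step 2.

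The test in Step 3 is the relaxed Armijo inequality of [1] with the largest permitted relaxation, and with $\sigma=\mu_1/2$ in the notation of that paper.

**Theorem 3** Let $f\in C^1(R^n)$ be pseudo-convex and satisfy Assumption 4.1. From every $z_0$, Algorithm GT abandons only finitely many runs. The last run reaches $x^*$ or converges to it. It satisfies (4.6) for every $q\in(q_E,1)$ and (5.1) for every $0<c<1/(4n)$, with constants that may depend on the run.

**Proof.** The stationary points of $f$ are its minimizers, and these form a convex set. By Assumption 4.1, $x^*$ is an isolated stationary point. It is therefore the only one.

Kiwiel and Murty [18] proved that Armijo steepest descent converges to a stationary point for every quasi-convex $C^1$ function on $R^n$ with a minimizer. So if all runs were abandoned, we would have $z_i\to x^*$. But for $z_i$ near $x^*$, Theorem 1(ii) and Lemma 3 give

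$$\|s_{k-1}\|+\|g_k\|\le Cq^k\|g(z_i)\|$$

with fixed $C$ and $q<1$. For large $i$ this excludes (6.1) for every $k$, a contradiction.

Consider the last run, and suppose it is infinite. Its steps are summable and its gradients tend to zero, so it converges to $x^*$. Moreover $\|x_k-x^*\|\le\sum_{i>k}\exp(-i^{3/4})$. Assumption 4.1 then gives Assumption 3.1 for all $J$, with some finite $\Gamma$. Lemma 6 and the proof of Theorem 2(ii) now apply. ∎

## 7. Lower bounds for two-point and averaged step sizes

Throughout this section, $f$ is a strongly convex quadratic and no line search is used.

An *$m$-point difference rule* computes $\alpha_k>0$ from the last $m-1$ pairs $(s_i,y_i)$ by a fixed function $\Phi$. We require rotation and scale invariance: replacing all pairs by $(aUs_i,bUy_i)$, with $a,b>0$ and $U$ orthogonal, multiplies $\Phi$ by $a/b$. No continuity is required. The first $m-1$ step sizes equal a given $\alpha_0>0$. The formulas in (1.3) use this information with $m=2$, and those of [1] use it with $m=3$.

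**Theorem 4** Let $n\ge2$ and $\alpha_0>0$. The least $m\ge2$ for which some $m$-point difference rule is R-superlinear on every strictly convex quadratic on $R^n$, from every starting point, is $m=3$.

**Proof.** *Three points suffice.* We have

$$y_{k-2}=\theta_{k-2}s_{k-2}-\theta_{k-1}s_{k-1}.$$

If $s_{k-2}$ and $s_{k-1}$ are linearly independent, this equation determines $\theta_{k-2}$ and $\theta_{k-1}$. It therefore determines all three gradients and the step of Algorithm T.

If they are dependent, then $g_{k-2}$ is an eigenvector of $A$, and $g_{k-1},g_k$ are multiples of it. In this case take the BB step, which gives $g_{k+1}=0$. The resulting rule is invariant, and Theorem 2 applies.

*Two points do not suffice.* Let $\Phi$ be a two-point rule. Suppose first that some nonparallel $s,y$ with $\langle s,y\rangle>0$ satisfy

$$q:=\frac{\|s-\Phi(s,y)y\|}{\|s\|}<1.$$

Then $q>0$. Rescale $y$ so that $\Phi(s,y)=\alpha_0$. Let $U$ be the orthogonal reflection taking $s$ to $(s-\alpha_0y)/q$. The matrix $A=(I-qU)/\alpha_0$ is symmetric positive definite, and $As=y$. Start with $g_0=-s/\alpha_0$. By invariance and induction,

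$$\alpha_k=\alpha_0,\qquad s_k=q^kU^ks,\qquad y_k=q^kU^ky.$$

Thus $\|g_k\|=q^k\|g_0\|$ for all $k$.

In the remaining case, $\Phi(s,y)\ge2\langle s,y\rangle/\|y\|^2$ for all such pairs. Take $A=\operatorname{diag}(2,3,\dots,3)/\alpha_0$ and a $g_0$ with no zero component. Inductively $\alpha_k\ge2\alpha_0/3$, so every component is multiplied by a number of modulus at least $1/3$. No component vanishes, so the pairs remain nonparallel. Hence $\|g_k\|\ge3^{-k}\|g_0\|$. ∎

**Theorem 5** Consider an $m$-point difference rule on $R^2$ that is continuous on data from distinct points of a strictly convex quadratic. Suppose it returns $1/\lambda$ whenever all pairs satisfy $y_i=\lambda s_i$. For $A=\operatorname{diag}(\mu,L)$ and $\alpha_0=2/(\mu+L)$, there is a starting point with $g_0\ne0$ and

$$\|g_k\|=\Big(\frac{\kappa-1}{\kappa+1}\Big)^k\|g_0\|\quad\text{for all }k.$$

**Proof.** We use the classical two-dimensional zigzag. Write $I-\alpha_0A=qU$, where $q=(\kappa-1)/(\kappa+1)$ and $U=\operatorname{diag}(1,-1)$. Take $g_0=(\cos t,\sin t)$.

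The first step size produced by the rule depends continuously on $t$. It equals $1/\mu$ at $t=0$ and $1/L$ at $t=\pi/2$. So it equals $\alpha_0$ for some $t$. Each later window of data is then the image of the preceding one under $qU$, and every step size equals $\alpha_0$. ∎

Theorems 4 and 5 use special starting points. The next result does not, and it allows arbitrary discontinuous choices.

Call a step size sequence *$m$-averaged* if, for every $k\ge1$, the number $\theta_k=1/\alpha_k$ lies in the convex hull of the quotients

$$\frac{\langle s,y\rangle}{\|s\|^2},\quad\frac{\|y\|^2}{\langle s,y\rangle},\qquad s=x_j-x_i,\quad y=g_j-g_i,\quad\max\{0,k-m\}\le i<j\le k.\tag{7.1}$$

This class contains the formulas of [1] and their multi-point least-squares extensions. It also contains BB steps with bounded retards [19], cyclic BB steps of fixed cycle length, and every way of switching among these.

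**Theorem 6** Let $m\ge1$ and $0<\eta\le1/10$. On $H=L^2[1,1+\eta]\oplus R$, let $A(u,z)=(\lambda u(\lambda),\frac32z)$. Suppose $g_0=(u_0,z_0)$, where $z_0\ne0$ and $u_0\ne0$ on a set of measure greater than $\eta/2$. These starting points form an open dense set. Every $m$-averaged sequence with $1\le\theta_0<3/2$ satisfies

$$\liminf_{k\to\infty}\|g_k\|^{1/k}\ge e^{-12}\eta^{1-1/(4m+3)}.$$

Algorithm T satisfies $\limsup\|g_k\|^{1/k}\le\eta/4$ on the same problem. For each fixed $m$, the ratio of these bounds tends to infinity as $\eta\to0$.

**Proof.** The bound for Algorithm T follows from Theorem 1, since $q_E=q_{[1,1+\eta]}\le\eta/4$. Density is clear. Openness holds because convergence in $L^2$ implies convergence in measure.

Write $g_k=(u_k,z_k)$. Inductively $u_k\ne0$, $z_k\ne0$ and $1\le\theta_k<3/2$. Define

$$w_k=\log\frac{|z_k|}{\|u_k\|},\qquad a_k=\log\frac{|z_k|}{|z_{k+1}|}=\log\frac{\theta_k}{3/2-\theta_k},\qquad b_k=\log\frac{\|u_k\|}{\|u_{k+1}\|}.$$

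On the spectrum, $|1-\lambda/\theta_k|\le1/2$. So $a_k,b_k>0$, and $w_{k+1}=w_k+b_k-a_k$.

*The interval component.* Put $\ell=\log(1/\eta)$ and $\beta_k=-\log(\theta_k-1+\eta)\in[0,\ell]$. Then $d_k:=b_k-\beta_k\ge0$. Choose a set $S$ of measure at least $\eta/2$ on which $|u_0|$ is bounded away from zero.

If $\theta_k-1\ge2\eta$, then $|\lambda-\theta_k|\ge e^{-\beta_k}/3$ on $S$. Otherwise $e^{-\beta_k}<3\eta$, and the mean of $\log|\lambda-\theta_k|$ over $S$ is at least $\log(\eta/(4e))$, by comparison with an interval centered at $\theta_k$. In both cases, the mean of $\log|1-\lambda/\theta_k|$ over $S$ is at least $-\beta_k-4$. Jensen's inequality gives

$$\sum_{k<K}d_k\le4K+O(1).\tag{7.2}$$

Here and below, $O(1)$ is independent of $K$.

*The isolated component.* In (7.1) we have $y=(P(A)-I)g_i$, with $|P|\le1/2$ on the spectrum. Each quotient $Q$ is therefore a mean of $\lambda$ with respect to the spectral measure of $g_i$, multiplied by a weight between $1/9$ and $9/4$. If $\pi$ is the share of the eigenvalue $3/2$ in this mean, then

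$$\frac{e^{2w_i}}{21}\le\frac\pi{1-\pi}\le21e^{2w_i},\qquad\frac25(1-\pi)\le\frac32-Q\le\frac12(1-\pi).$$

Writing $w^+=\max\{w,0\}$, we obtain for $k\ge m$

$$2\min_{k-m\le i<k}w_i-3\le a_k\le2\max_{k-m\le i<k}w_i^++5.\tag{7.3}$$

Call $k$ *outer* if $\theta_k\ge4/3$, or equivalently $a_k\ge\log8$. At an outer step $\beta_k\le b_k<2<a_k$, so $w_{k+1}<w_k$.

Suppose $w_i\ge3$ for $t\le i\le t+2m$. By (7.3), the steps $t+m,\dots,t+2m$ are outer, so $w$ decreases along them. For $k=t+2m$, (7.3) then gives

$$w_{k+1}\le w_k+2-(2w_k-3)<3.$$

Thus any $2m+2$ consecutive indices contain one with $w_i<3$. It follows that $w_i\le3+\sum_{j=i-2m-1}^{i-1}b_j$ for $i\ge2m+1$. Using (7.3) and $b_j\le\ell+d_j$, we obtain

$$a_k\le11+(4m+2)\ell+2\sum_{j=k-3m-1}^{k-2}d_j\qquad(k\ge3m+1).\tag{7.4}$$

*Combining the two.* Let $N$ be the number of outer steps before $K$. Use (7.4) at those steps and $a_k<3$ at the others. By (7.2),

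$$\sum_{k<K}a_k\le(4m+2)\ell N+(24m+11)K+O(1),$$

$$\sum_{k<K}b_k\le\ell(K-N)+6K+O(1).$$

Up to an additive constant, $-\log\|g_K\|$ is at most the smaller of these two sums. Average the bounds with weights $1/(4m+3)$ and $(4m+2)/(4m+3)$. The terms containing $N$ cancel, leaving

$$-\log\|g_K\|\le\Big(\frac{4m+2}{4m+3}\ell+12\Big)K+O(1).$$

This proves the lower bound. ∎

## 8. Conclusion

The expectation of [1] that a third point matters is correct. Among invariant difference rules, it is exactly what is needed for R-superlinear convergence on all strictly convex quadratics in dimension $n\ge2$ from all starting points. Three points also give the best possible worst-case asymptotic factor on every compact positive spectrum. The least-squares formulas do not achieve this, since averaging over a bounded window cannot.

The results have limits. The rates are R-rates in exact arithmetic, and the constants may be very large. We report no numerical experiments and make no claim about performance at moderate accuracy. Theorem 4 concerns rules built from differences. It leaves open whether a two-point rule that also reads $g_k$ itself can be superlinear from every starting point.
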